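# Gossip Regression with Short Messages Can Need log log N Flooding Times

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study $N$ agents that learn a linear regression model of fixed dimension from streaming data, while one uniformly random edge of a known graph is activated at each step. With unrestricted messages, every agent reaches the centralized error $O(1/\sqrt{Nt})$ within a constant number of flooding times. Logarithmic messages achieve the same if the activations are announced in advance. We show that this can fail when each agent sees only its own activations as they occur. For large $N$ and $\log N\le b\le N^c$, where $c>0$ is a small constant, we construct a graph and a bounded noise distribution on which every protocol with $b$-bit messages leaves every agent with worst-case error at least $b/\sqrt{Nt}$ for $\Omega(\log\frac{\log N}{\log b})$ flooding times. This is $\Omega(\log\log N)$ for polylogarithmic $b$. The protocol may be nonlinear and use unlimited memory. On our graph, a protocol with $O(\log N)$-bit messages matches the time bound up to a constant. The separation persists when responses are privatized by Laplace noise.

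## 1 INTRODUCTION

Gossip algorithms [4, 9] let agents pool information through short, unscheduled exchanges. Liu, Liu and Başar [10] applied them to streaming linear regression, aiming at the accuracy of a centralized learner. For their gossip gradient descent they state the error bound $O(\sqrt{\log t/((1-\lambda_2)Nt)})$, where $\lambda_2$ is the second largest eigenvalue of the expected gossip matrix. That matrix has trace $N-1$, so $1-\lambda_2\le 1/(N-1)$, and the bound never falls below the order $1/\sqrt t$ of an isolated agent. A natural improvement would be the centralized error after a constant multiple of the time needed to flood the network.

Several results point toward this target. Averaging attains it on complete graphs [4, 9]. Mosk-Aoyama and Shah [12] reduce summation with relative error $\delta$ to about $\delta^{-2}$ rounds of rumor spreading on any graph. Berthier, Bach and Gaillard [3], whose viewpoint is closest to ours, compare synchronous gossip with the average of all data within reach. Carpentiero et al. [5] use the same full-information benchmark for decision problems. Existing lower bounds rest on cuts and distances [1, 15, 16] or on restricted memory and update rules [13]. Cuts and distances alone do not exclude the target, since it is attainable when the same activations are known in advance. Message size has also been studied for rumor spreading in which agents choose their partners [7].

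We show that the target is unattainable on some graphs, by any protocol with short messages. To our knowledge, this is the first unbounded separation between estimation and flooding for unrestricted protocols on a known graph in this model. The obstacle is double counting: a relay must summarize its data before it knows which overlapping summaries will be combined with its own. Our graph poses this problem about $\log\log N$ times, and each repair costs a flooding time.

Overlapping partial sums are a known obstruction to exact computation in directed networks [14]. Our induction follows the pattern of round elimination [11], and we bound correlations by message entropy as in [2, 8]. The main new steps are a family of overlapping covers (Lemma 3.1) and the use of randomly silent links to analyze many nonlinear messages one at a time (Lemma 5.2). The result is asymptotic, with very large constants, and the graph has unbounded degree. We do not determine whether other graphs force a larger slowdown.

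## 2 PROBLEM FORMULATION

We use the model of [10]. The graph $G=(V,E)$ is simple, undirected and connected, with $|V|=N$. At step $t$, each agent $i$ receives a sample
$$y_i(t)=(\theta^*)^\top x_i(t)+z_i(t),\qquad \|\theta^*\|_2\le1 .$$
The features $x_i(t)$ are uniform on the unit ball of $\mathbb R^d$. The noise variables are identically distributed, centered and bounded by $Z$. All these variables are independent, and $d$ and $Z$ are constants. At each step one uniformly random edge is activated, independently of everything else. The sequence of activated edges is the *schedule*.

In a *$b$-bit protocol*, the endpoints of the active edge send each other $b$ bits. Agents know $G$ and the clock, and have unlimited memory and computation. They may share random bits and may know all the features. An agent observes only its own responses, the messages it receives, and the activations of its own edges as they occur. Its messages and its estimate $\vartheta_i(t)$ are arbitrary functions of what it knows.

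Agent $i$ *reaches* agent $j$ during an interval if the edges of some path from $i$ to $j$ are activated in order. The *flooding time* $T=T(G)$ is the least $T$ such that, with probability at least $1-1/(NT)$, every agent reaches every other agent within $T$ steps.

The following standard procedure is our baseline. It uses time reversal, as in [6], and needs the schedule in advance.

> **Algorithm 1** (Gather and Broadcast with a Known Schedule)
>
> 1. Each agent $i$ computes the average $\bar\theta_i$ of its first $T$ vectors $(d+2)x_i(t)y_i(t)$, rounded to multiples of $1/(NT)$.
> 2. Flooding from agent 1 through the reversal of the next $T$ steps defines a tree. In forward time, each agent sends its subtree sum to its parent at the step that defined their tree edge.
> 3. Agent 1 projects the average onto the unit ball and floods it for $T$ steps. Agents that receive nothing output zero.

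Since $\mathbb E[xx^\top]=I/(d+2)$, each $\bar\theta_i$ is unbiased before rounding and has variance $O(1/T)$. The two floods fail with probability at most $2/(NT)$. Hence, on every graph,
$$\mathbb E\|\vartheta_i(t)-\theta^*\|_2=O(1/\sqrt{Nt})\quad\text{for all } i,\text{ at } t=3T, \tag{1}$$
with messages of $O(\log(NT))$ bits. Unrestricted messages give (1) without advance knowledge, since the agents can flood all the $\bar\theta_i$.

## 3 LAYERED GOSSIP NETWORK

The building block is a family of covers of a finite set. Each cover carries a sign vector that is almost everywhere $+1$, yet looks random from inside any one set of the cover. All proofs are in Section 5.

**Lemma 3.1.** *There is an absolute integer $c_0\ge1$ with the following property. Let $r\ge6$ be even and $\gamma=2^{-r}$. There are a set $U$ of size $n$, a family $\mathcal A$ of subsets of $U$ of size at least $2^r$, and an index set $\mathcal C$ of covers. Each $v\in\mathcal C$ specifies $m$ members of $\mathcal A$ whose union is $U$, written $A\sim v$, and a vector $h_v\in\{\pm1\}^U$. Moreover:*

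1. *$n,|\mathcal A|,|\mathcal C|\le2^{c_0r}$ and $m^2\le\gamma\sqrt n$.*
2. *At most $\gamma n$ entries of each $h_v$ equal $-1$.*
3. *If $w\in\mathbb R^U$ is supported on $A\in\mathcal A$ and $v$ is uniform among the covers with $A\sim v$, then $\mathbb E\langle h_v,w\rangle^2\le\gamma n\|w\|_2^2/m^2$.*

**Parameters.** Let $N$ be large and $\log N\le b\le N^c$, with $c$ small. Let $R$ be the power of two in $[b^3,2b^3)$, and put $c_1=400c_0$. Let $k$ be the largest integer with $R^{14c_1^k}\le N$. Then $k\ge1$ and
$$k=\Theta\Big(\log\frac{\log N}{\log b}\Big). \tag{2}$$
Set $P_k=R$ and $P_{g-1}=P_g^{c_1}$. For each level $g=1,\dots,k$, apply Lemma 3.1 with $\gamma_g=P_g^{-40}$ to obtain $U_g,\mathcal A_g,\mathcal C_g$. Put $J_g=|\mathcal A_g||\mathcal C_g|^2/\gamma_g$.

**Skeleton.** We first describe a network of *nodes* joined by *links* with prescribed rates. Its *sources* are indexed by $[R]\times U_k\times\dots\times U_1$. A *level-$g$ block* is obtained by fixing all but the last $g$ coordinates. There are $R$ blocks of level $k$, a level-$g$ block splits into sub-blocks indexed by $U_g$, and a level-0 block is one source.

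Algorithm 2 builds a *unit* for a block. To *attach* a unit to a node, link that node to every collector of the unit, with equal rates that sum to $1/4$.

> **Algorithm 2** (Building a Unit for a Level-$g$ Block)
>
> If $g=0$, create one *collector*. Join it to the source by a new *delay line*, a path of $R$ links of rate $R/10$.
>
> If $g\ge1$:
> 1. Create one collector for each cover $v\in\mathcal C_g$.
> 2. For each $A\in\mathcal A_g$, create $J_g$ *relays* of type $A$. A relay is an inner node and an outer node joined by a *gate*, a link of rate $R$.
> 3. Link each outer node of type $A$ to each collector $v$ with $A\sim v$, at rate $R/J_g$.
> 4. For each relay and each $u$ in its type, build a new unit for sub-block $u$ and attach it to the relay's inner node.

Finally, create a *root* and attach to it $R$ new units for each level-$k$ block. Different units share no nodes, although their delay lines may end at the same sources. The *region* of a block consists of its sources and all units, including delay lines, built for it or for blocks inside it.

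We have $J_g|\mathcal A_g|\le P_{g-1}^{1/2}$ and $J_g|\mathcal C_g|\le P_{g-1}^{1/2}$. By downward induction, there are at most $P_g$ blocks of level $g$, each with at most $P_g$ units. It follows that there are at most $P_0^3$ nodes, and that $\Lambda=20\prod_gJ_g|\mathcal C_g|$ is at most $P_0$.

**The graph.** Replace each non-source node by a clique of $P_0^3$ agents. Divide the remaining agents into equal cliques, one per source, and add the remainder of this division to the root's clique. Since $P_0^{14}\le N$, every clique has at least $P_0^3$ agents, and at most $\sqrt N$ agents lie outside the sources. Replace each link of rate $\rho$ by a matching of $\Lambda\rho$ edges between the two cliques. Call the resulting graph $G_{N,b}$.

Divide time into *windows* of $t_0=\lfloor|E|/\Lambda\rfloor$ steps. A link of rate $\rho$ is activated $\tau\rho$ times per window in expectation, where $\tau=t_0\Lambda/|E|\in[1/2,1]$.

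**Theorem 3.2.** *There is an absolute constant $c>0$ with the following property. Let the noise have density proportional to $(1-z^2/Z^2)^4$ on $[-Z,Z]$. Let $N$ be sufficiently large and $\log N\le b\le N^c$. Then for every $b$-bit protocol on $G_{N,b}$, every agent $i$, and every*
$$1\le t\le c\,T(G_{N,b})\log\frac{\log N}{\log b},$$
*we have*
$$\sup_{\|\theta^*\|_2\le1}\mathbb E\|\vartheta_i(t)-\theta^*\|_2\ge\frac{b}{\sqrt{Nt}} .$$

Thus the slowdown relative to (1) is $\Omega(\log\log N)$ even for $b=2^{\sqrt{\log N}}$. For $b=N^\delta$ with small $\delta$, it is $\Omega(\log(1/\delta))$. The time bound has the correct order for this graph.

**Theorem 3.3.** *For the same $N$ and $b$, and any centered noise bounded by $Z$, there is an $O(\log N)$-bit protocol on $G_{N,b}$ with*
$$\mathbb E\|\vartheta_i(t)-\theta^*\|_2=O(1/\sqrt{Nt})\quad\text{for all }i,$$
*at a time $t=O\big(T(G_{N,b})\log\frac{\log N}{\log b}\big)$.*

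## 4 LAYERED GOSSIP NETWORK WITH PRIVATE RESPONSES

The private algorithm of [10] adds to each response independent noise with density proportional to $e^{-\epsilon|v|}$, and afterwards uses only the perturbed responses. Call any protocol of this form *$\epsilon$-perturbed*. For $\epsilon\le1$, the perturbed $\bar\theta_i$ have variance $O(1/(\epsilon^2T))$. Flooding them with unrestricted messages therefore gives error $O(1/(\epsilon\sqrt{Nt}))$ at $t=3T$. Short messages suffer the same delay as before.

**Theorem 4.1.** *Let $N,b,t$ be as in Theorem 3.2, and let $0<\epsilon\le1$. For any noise distribution, every $\epsilon$-perturbed $b$-bit protocol on $G_{N,b}$, and every agent $i$,*
$$\sup_{\|\theta^*\|_2\le1}\mathbb E\|\vartheta_i(t)-\theta^*\|_2\ge\frac1{16}\min\Big\{1,\frac{b}{\epsilon\sqrt{Nt}}\Big\}.$$

## 5 PROOFS

Throughout, "with high probability" means with probability $1-N^{-\omega(1)}$, which permits union bounds over polynomially many events. Note that $R\ge\log^3N$ and $k=O(\log\log N)$.

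### 5.1 The covers

*Proof of Lemma 3.1.* We first construct $\psi:\{0,1\}^r\to\{\pm1\}$ that equals $1$ on vectors of weight at most $r/40$, and whose Fourier coefficients vanish on all sets of size at most $r/20$.

We use the Gilbert–Varshamov argument. Let $H$ be a uniformly random $(r/2)\times r$ matrix over $\mathbb F_2$. At most $2^{0.29r}$ vectors have weight at most $r/20$. So each of the following properties fails with probability at most $2^{-0.21r}<1/2$:

- $H\alpha\neq0$ whenever $0<|\alpha|\le r/20$;
- every vector in $\mathbf 1+\operatorname{rowspace}(H)$ has weight greater than $r/20$.

Fix $H$ with both properties. Vectors of weight at most $r/40$ have distinct images under $H$. Hence some $\varphi:\mathbb F_2^{r/2}\to\{\pm1\}$ satisfies $\varphi(H\alpha)=(-1)^{|\alpha|}$ on all of them. Take $\psi(\alpha)=(-1)^{|\alpha|}\varphi(H\alpha)$. Its Fourier support lies in $\mathbf 1+\operatorname{rowspace}(H)$, as required.

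Now put $q=2^{80}$, $p=2^{3220}$ and $U=[qp]^r$. Let $\mathcal A$ consist of the products $A_1\times\dots\times A_r$ with every $|A_j|=2p$. A cover $v$ chooses, for each coordinate $j$, an ordered partition of $[qp]$ into sets $K_j,L_{j,1},\dots,L_{j,q-1}$ of size $p$. Its members are the $m=(q-1)^r$ products $\prod_j(K_j\cup L_{j,l_j})$. Define
$$h_v(u)=\psi\big(1\{u_1\in K_1\},\dots,1\{u_r\in K_r\}\big).$$

Property 1 holds because $p,q$ are constants and $q^2/\sqrt p\le1/2$. For property 2, a uniform $u$ has $u_j\in K_j$ for more than $r/40$ coordinates with probability at most $2^rq^{-r/40}=\gamma$.

For property 3, condition on $A\sim v$. The sets $K_j$ are then independent uniform halves of the $A_j$. Let $\chi_j\in\{\pm1\}^{A_j}$ equal $-1$ exactly on $K_j$. It has mean zero, and its covariance has norm $2p/(2p-1)\le2$. The second-moment matrix of $h_v$ restricted to $A$ is
$$\sum_{F\subseteq[r]}\hat\psi(F)^2\bigotimes_{j\in F}\mathbb E[\chi_j\chi_j^\top]\ \otimes\bigotimes_{j\notin F}\mathbf 1\mathbf 1^\top .$$
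By Parseval's identity, its norm is at most $(2p)^rp^{-r/20}\le n2^{-161r}\le\gamma n/m^2$. ∎

### 5.2 Flooding takes a constant number of windows

**Lemma 5.1.** *There is an absolute $c_2$ such that the following hold with high probability during any given $c_2$ consecutive windows. For every block, the agents of its sources and the agents of its units' collectors reach one another by paths inside its region. Also, every agent reaches every other agent. Moreover, $t_0\le T(G_{N,b})\le c_2t_0$.*

*Proof.* Generate the schedule by independent Poisson clocks of rate $1/\Lambda$ on the edges. A link of rate $\rho$ then fires at rate $\rho$. A time interval of length $O(1)$ contains $O(t_0)$ steps with high probability, so it suffices to work in continuous time.

*Cliques.* In time $1/R$, one agent of a clique reaches another through a given third agent with probability at least $(4R\Lambda)^{-2}$. These events are independent over the third agent. Since $P_0^3\ge17R^3\Lambda^2$, the failure probability is at most $e^{-R}$. We insert a pause of length $1/R$ around each move below, so that whole cliques become informed.

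*Delay lines.* In time $1/R$, the next link of a delay line fires with probability at least $0.09$. By Chernoff's bound, $100R$ such trials cross the line with high probability. This takes time $O(1)$.

*Moving up.* Suppose all collectors of all units of a sub-block $u$ are informed. Let $v$ be a collector in a unit of the enclosing level-$g$ block, and choose $A\sim v$ containing $u$. Allow three moves of length $1/k$, to an inner node, across its gate, and to $v$. Each of the $J_g$ relays of type $A$ in that unit completes these moves independently, with probability at least
$$\frac1{8k}\cdot\frac12\cdot\frac{R}{2kJ_g}.$$
So $v$ remains uninformed with probability at most $\exp(-R/(32k^2))$. All $k$ levels take time $O(1)$. The root is linked to each level-$k$ block at total rate $R/4$, so it is informed next.

*Moving down.* Every inner node, outer node and collector of positive level has links of total rate at least $R/4$ to the next layer toward the sources. Each therefore reaches a delay line in $O(k)$ moves of length $1/k$, and then a source. Hence every agent reaches the root in time $O(1)$. The reversed schedule has the same law, which gives all the reverse paths.

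Finally, in the discrete schedule, a given delay line is crossed from its source within a given window with probability at most
$$\binom{t_0}{R}\Big(\frac{\Lambda R}{10|E|}\Big)^R\le\frac{(R/10)^R}{R!}\le e^{-R}. \tag{3}$$
A source must cross a delay line to reach the root, so $T\ge t_0$. ∎

### 5.3 Silent links separate the messages

Messages computed from overlapping data can be useless individually and informative together. The next lemma limits this effect when each sender misses each input with constant probability.

**Lemma 5.2.** *Let $X_u$ and $e_{au}$ be mutually independent, where $u\in U$ and $a$ ranges over a finite set. Suppose each $e_{au}$ takes a value called silent with probability at least $1/2$. Let $M_a$ take at most $\exp(B)$ values, and be a function of $(e_{au})_u$ and of those $X_u$ for which $e_{au}$ is not silent. Put*
$$\beta_{au}=1-\frac{\Pr(e_{au}\text{ silent}\mid X,M_a)}{\Pr(e_{au}\text{ silent})}.$$
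*Then $\mathbb E\|\beta_a\|_2^2\le2B$. Further, let $s_u=s_u(X_u)$ be centered with $|s_u|\le L$. For every index set $\mathcal I$ and every function $\phi$ of $(M_a)_{a\in\mathcal I}$ with $|\phi|\le1$,*
$$\mathbb E\Big[\phi\sum_us_u\Big]\le\sum_{a\in\mathcal I}\mathbb E\Big|\sum_us_u\beta_{au}\Big|+LB|\mathcal I|^2 .$$

*Proof.* Pinsker's inequality gives $\mathbb E\beta_{au}^2\le2I(e_{au};M_a\mid X)$. By independence, these mutual informations sum over $u$ to at most $H(M_a)\le B$.

Fix $u$. Given $X$, the messages are independent. By Bayes' rule, $1-\beta_{au}$ is the density that changes the conditional law of $M_a$ into its law given also that $e_{au}$ is silent. The latter law does not depend on $X_u$. Since $s_u$ is centered and independent of the other inputs,
$$\mathbb E\Big[\phi\,s_u\prod_{a\in\mathcal I}(1-\beta_{au})\Big]=0. \tag{4}$$

Order $\mathcal I$. Telescoping twice gives
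$$\prod_a(1-\beta_{au})=1-\sum_a\beta_{au}+\Delta_u,\qquad \Delta_u=\sum_{a<a'}\beta_{au}\beta_{a'u}\prod_{a''<a}(1-\beta_{a''u}).$$
Given $X$, the factors in each summand are independent, and each $1-\beta_{a''u}$ is nonnegative with mean one. Therefore
$$\mathbb E\big[|\Delta_u|\,\big|\,X\big]\le\sum_{a<a'}\mathbb E\big[|\beta_{au}|\,\big|\,X\big]\,\mathbb E\big[|\beta_{a'u}|\,\big|\,X\big]\le\frac{|\mathcal I|}2\sum_a\mathbb E[\beta_{au}^2\mid X].$$
Thus $\sum_u\mathbb E|\Delta_u|\le B|\mathcal I|^2$. Substitute the expansion into (4) and sum over $u$. ∎

### 5.4 One level per window

**Making the links independent.** Only one edge is active at a time, so different links are dependent. We remove this dependence by conditioning.

Call a link *rare* if it joins a collector to a relay or to the root. Give each rare link a *group* consisting of its own edges and $\Lambda R$ edges inside its collector's clique. A collector has at most $P_0$ links, so the groups can be chosen disjoint.

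A step whose edge lies in the group of a link of rate $\rho$ can be generated as follows. Draw one uniform candidate from the link's edges and one from the group's clique edges. Then toss an independent *coin* that selects the link's edge with probability $\rho/(\rho+R)$. This coin affects the observations of the link's two endpoint nodes only.

Let $\omega$ contain all the randomness of the schedule except these coins. Let it also contain the features, the protocol's random bits, and the responses of agents outside the sources. Call $\omega$ *good* if, in each of the first $k+1$ windows:

- each rare link of rate $\rho$ has conditional expected number of activations at most $2\rho$;
- each gate is activated at most $2R$ times;
- no delay line is crossed from its source.

The first condition holds when the link's group is drawn at most $2(\rho+R)$ times. By Chernoff's bound and (3), $\omega$ is good with high probability. For the rest of this subsection, fix $\theta^*$ and a good $\omega$. The remaining variables are the source responses and the coins, and they are independent.

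**Scores.** Suppose the noise has an absolutely continuous density $f$ with $\mathbb E[(f'/f)(z)^4]\le\nu^4$. The score of a sample for the first coordinate of $\theta^*$ is $-x_1(f'/f)(z)$, where $x_1$ is the first coordinate of its feature.

Fix $t\le(k+1)t_0$. For a block $\sigma$ whose sources contain $N_\sigma$ agents, let $S_\sigma$ be the sum of the scores of their first $t$ samples, divided by $\nu\sqrt{N_\sigma t}$. Then
$$\mathbb ES_\sigma=0,\qquad\mathbb ES_\sigma^2\le1,\qquad\mathbb ES_\sigma^4\le3 .$$

For a level-$g$ block $\sigma$, the links leaving its region are those that attach its own units. Call them its *boundary*. Let $\Pi_\sigma$ record all activations and messages on the boundary through window $g+1$. Let $X_\sigma$ consist of the responses of its sources and the coins of links inside its region. Let $\mathcal F_\sigma$ be generated by $\Pi_\sigma$ and all responses and coins not in $X_\sigma$. Everything observed outside the region through window $g+1$ is $\mathcal F_\sigma$-measurable.

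**Lemma 5.3.** *Every level-$g$ block $\sigma$ satisfies $\mathbb E\big|\mathbb E[S_\sigma\mid\mathcal F_\sigma]\big|\le1/P_g$.*

*Proof.* For $g=0$, no delay line is crossed in the first window. So $\mathcal F_\sigma$ is independent of the source's responses, and the left side is zero.

Let $g\ge1$, and drop the subscript $g$ from the parameters. Index the sub-blocks of $\sigma$ by $u\in U$, so that $S_\sigma=n^{-1/2}\sum_uS_u$. Relays and collectors will mean those of the at most $P$ units of $\sigma$. Call window $g+1$ the *new window*. Fix an $\mathcal F_\sigma$-measurable $\phi$ with $|\phi|\le1$. We must show that $\mathbb E[\phi S_\sigma]\le1/P$.

*Step 1: Condition on the past.* Let $\mathcal G$ be generated by:

- the records $\Pi_u$, $u\in U$, which end with window $g$;
- the responses of sources outside $\sigma$, and the coins of links with no endpoint in its region;
- the coins, through window $g$, of all other links that are not inside the region of a sub-block.

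Given $\mathcal G$, the $X_u$ are independent. Indeed, once the listed responses and coins are fixed, a feasible family of records occurs exactly when each sub-block, fed its recorded incoming messages, emits its recorded outgoing messages. This is a separate condition on each $X_u$.

Also $\mathcal G\subseteq\mathcal F_u$ for every $u$. By induction, $D_u=\mathbb E[S_u\mid\mathcal G]$ satisfies
$$\mathbb E|D_u|\le1/P_{g-1}. \tag{5}$$

Three families of coins are independent of each other and of $(\mathcal G,(X_u)_u)$:

- $\xi$, the coins on the boundary of $\sigma$ after window $g$;
- $\zeta$, the new-window coins on links between collectors and outer nodes;
- $e_{au}$, the new-window coins on links between the inner node of relay $a$ and its unit for $u$.

Call $e_{au}$ silent if it produces no activation. This has probability at least $1/2$, since those links have total rate $1/4$. If $u$ is not in the type of $a$, declare $e_{au}$ always silent.

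*Step 2: Isolate the relays.* For each relay $a$, simulate the new window on the relay and all units below it. Start from the true states, keep the links from its outer node to collectors inactive, and replace all messages from sources by zeros. Let $M_a$ be the sequence of messages sent outward through its gate.

Given $\mathcal G$, this is a function of $(e_{au})_u$ and of those $X_u$ with $e_{au}$ not silent. It takes at most $2^{2Rb}$ values. So Lemma 5.2 applies conditionally on $\mathcal G$, with $B=P^2$. The resulting vector $\beta_a$ is supported on the type of $a$. Neither $M_a$ nor $\beta_a$ depends on $\xi$ or $\zeta$.

No delay line is crossed in the new window. Hence the simulation agrees with the true execution at both nodes of the relay until its first contact with a collector in that window. The message it sends at that contact is determined by $\mathcal G$, $\zeta$ and $M_a$.

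Let $\mathcal E$ be the event that no outer node has two contacts with collectors in the new window. There are at most $P|\mathcal A|J$ relays, and each expects at most $2R|\mathcal C|/J$ contacts. Thus
$$\Pr(\mathcal E^c)\le P|\mathcal A|J\cdot\tfrac12(2R|\mathcal C|/J)^2=2PR^2\gamma\le2P^{-37}.$$
The event $\mathcal E$ depends only on $\zeta$, so replacing $\phi$ by $\phi'=\phi1_{\mathcal E}$ changes $\mathbb E[\phi S_\sigma]$ by at most $2P^{-37}$.

Let $\mathcal Y$ be the set of collectors whose boundary link is activated in the new window. Let $\mathcal I$ be the set of relays that they contact in that window. On $\mathcal E$, the collectors in $\mathcal Y$ and the network outside the region can be simulated through the new window from $\mathcal G,\xi,\zeta$ and $(M_a)_{a\in\mathcal I}$. Therefore $\phi'$ is a function of these variables.

Collectors belong to $\mathcal Y$ independently, each with probability at most $1/(2|\mathcal C|)$. So $\mathbb E|\mathcal Y|\le P/2$ and $\mathbb E|\mathcal Y|^2\le P^2$. Independently of $\mathcal Y$, a collector's number of contacts with outer nodes has mean at most $2Rm$ and second moment at most $6R^2m^2$. Consequently,
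$$\mathbb E|\mathcal I|^2\le6P^4m^2. \tag{6}$$

*Step 3: Change the direction of the score.* Let $h=\prod_{v\in\mathcal Y}h_v$, where products of vectors are coordinatewise. Put $\kappa=P^{10}$. Let $S'_u$ and $S''_u$ be $S_u1\{|S_u|\le\kappa\}$ and $S_u1\{|S_u|>\kappa\}$, each minus its conditional mean given $\mathcal G$. Then $|S'_u|\le2\kappa$, and
$$\sqrt n\,S_\sigma=\sum_uD_u+\sum_uS''_u+\sum_u(1-h(u))S'_u+\sum_uh(u)S'_u. \tag{7}$$

By (5), the first sum has $L^1$ norm at most $n/P_{g-1}\le P^{-2}\sqrt n$. The terms of the second sum are orthogonal, so its $L^2$ norm is at most $\sqrt{3n}/\kappa$. The vector $h$ is independent of the orthogonal variables $S'_u$. By Lemma 3.1(2), the third sum therefore has $L^2$ norm at most
$$\sqrt{4\gamma n\,\mathbb E|\mathcal Y|}\le\sqrt{2P\gamma n}.$$

*Step 4: Bound the last sum.* Apply Lemma 5.2 conditionally on $\mathcal G,\xi,\zeta$, with $s_u=h(u)S'_u$. Writing $w_a=(S'_u\beta_{au})_u$, we obtain
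$$\mathbb E\Big[\phi'\sum_uh(u)S'_u\Big]\le\mathbb E\sum_{a\in\mathcal I}|\langle h,w_a\rangle|+2\kappa P^2\,\mathbb E|\mathcal I|^2. \tag{8}$$
By (6) and $m^2\le\gamma\sqrt n$, the last term is at most $12P^{-24}\sqrt n$.

For the first term, sum over linked pairs $(a,v)$ such that $v\in\mathcal Y$ and $v$ contacts $a$. For a given pair, this event has probability at most
$$\frac1{2|\mathcal C|}\cdot\frac{2R}J=\frac R{|\mathcal C|J}.$$
It is independent of $w_a$ and of $h^{(v)}=\prod_{v'\in\mathcal Y\setminus\{v\}}h_{v'}$ jointly. When it occurs, $\langle h,w_a\rangle=\langle h_v,h^{(v)}w_a\rangle$.

The event $v\notin\mathcal Y$ is also independent of $(w_a,h^{(v)})$. It has probability at least $1/2$, and on it $h=h^{(v)}$. Hence
$$\mathbb E|\langle h_v,h^{(v)}w_a\rangle|\le2\,\mathbb E|\langle h_v,hw_a\rangle| .$$

The vector $hw_a$ is the same for all $v$ and is supported on the type of $a$. By Lemma 3.1(3), the average of $\mathbb E|\langle h_v,hw_a\rangle|$ over the collectors $v$ linked to $a$ is at most
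$$\frac{\sqrt{\gamma n}}m\,\mathbb E\|w_a\|_2\le\frac{\sqrt{\gamma n}}m\cdot2\sqrt2\,\kappa P .$$
There are at most $P|\mathcal C|mJ$ linked pairs. So the first term of (8) is at most
$$P|\mathcal C|mJ\cdot\frac R{|\mathcal C|J}\cdot2\cdot\frac{\sqrt{\gamma n}}m\cdot2\sqrt2\,\kappa P\le6P^{-7}\sqrt n .$$

Adding all the bounds gives $\mathbb E[\phi S_\sigma]\le P^{-2}+O(P^{-7})\le1/P$. ∎

### 5.5 The lower bounds

*Proof of Theorems 3.2 and 4.1.* By (2) and Lemma 5.1, the stated times satisfy $t\le(k+1)t_0$ when $c$ is small enough. Take $\theta^*=(\theta,0,\dots,0)$. Let $S$ be the total score of all samples through time $t$, and let $\phi$ be a function of agent $i$'s observations through that time, with $|\phi|\le1$.

Agent $i$ lies outside the regions of all but at most one of the $R$ level-$k$ blocks. For good $\omega$, Lemma 5.3 gives $|\mathbb E[\phi S_\sigma\mid\omega]|\le1/R$ for those blocks. For the remaining block the bound is $1$. Each block has $N_\sigma\le N/R$, and at most $\sqrt N$ agents lie outside the sources. Goodness depends only on the schedule. Hence, for every $\theta\in[0,1]$,
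$$|\mathbb E_\theta[\phi S]|\le\nu\sqrt{Nt}\Big(\frac2{\sqrt R}+N^{-1/4}+\Pr(\omega\text{ not good})\Big)\le4\nu\sqrt{Nt/R}.$$

Absolute continuity of $f$ gives $\mathbb E_{\theta_1}\phi-\mathbb E_0\phi=\int_0^{\theta_1}\mathbb E_\theta[\phi S]\,d\theta$. Choose
$$\theta_1=\min\Big\{1,\frac1{4\nu}\sqrt{\frac R{Nt}}\Big\}.$$
The laws of the agent's observations under $0$ and $\theta_1$ are then within total variation distance $1/2$. By Le Cam's two-point argument, the two expected errors sum to at least $\theta_1/2$. One of them is at least $\theta_1/4$.

For Theorem 3.2, $|f'/f|=8|z|/(Z^2-z^2)$ has a finite fourth moment, so $\nu$ is a constant. Since $R\ge b^3$, we get $\theta_1/4\ge b/\sqrt{Nt}$ for large $N$.

For Theorem 4.1, apply the same argument to the perturbed responses. Their noise density is a mixture of shifted Laplace densities, so $|f'|\le\epsilon f$ and we may take $\nu=\epsilon$. The argument did not use boundedness of the noise. ∎

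### 5.6 The matching protocol

*Proof of Theorem 3.3.* A clique can add up vectors held by its agents within one window. Indeed, pairwise averaging in a clique of size $D$ multiplies the expected squared deviation from the mean by $1-D/(2|E|)$ per step. Over a window this factor is at most $e^{-D/(4\Lambda)}\le e^{-R}$. With high probability all numbers below are polynomial in $N$, so $O(\log N)$ bits make the total numerical error $O(N^{-10})$. We ignore this error.

During the first $k$ windows, each source agent forms its average $\bar\theta_i$ as in Algorithm 1. Each source clique then averages these vectors.

Next come stages $g=1,\dots,k$. After stage $g$, the sources of each level-$g$ block $\sigma$ will hold a convex combination $\hat\theta_\sigma$ of their agents' vectors. Its weights will depend only on the schedule and will be within a factor $(1+1/k)^g$ of one another.

For stage $g$, fix one unit of $\sigma$ and one of its collectors $v$. Assign each sub-block $u$ to one set $A(u)\sim v$ containing it. Perform the following steps.

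1. Flood $\hat\theta_u$ inside the region of $u$, using Lemma 5.1.
2. For one window, each activation between an inner node of type $A(u)$ and its unit for $u$ delivers the pair $(\hat\theta_u,1)$.
3. Each inner node adds its pairs and passes the sum through its gate to all agents of its outer node.
4. For one window, each activation between an outer node and $v$ delivers that sum.
5. Collector $v$ adds what it received, divides the vector by the count, and floods the result to the sources of $\sigma$.

With high probability these steps finish within a fixed $O(1)$ number of windows.

Let $n_{au}$ count the deliveries of $u$ to relay $a$ in step 2. These counts and their sum over $a$ are binomial. With high probability, all $n_{au}\le\log N$ and $\sum_an_{au}=(1\pm\frac1{10k})\tau J_g/4$.

Given these counts, the multiplicity of $u$ at $v$ is a sum of $t_0$ independent terms in $[0,\log N]$, with mean $\tau(R/J_g)\sum_an_{au}$. Since $R/(k^2\log N)=\omega(\log N)$, Chernoff's bound puts it within a factor $1\pm\frac1{10k}$ of that mean with high probability. The multiplicities are thus within a factor $1+1/k$ of one another, as required.

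Finally, each level-$k$ block floods its estimate to its collectors. The root collects pairs $(\hat\theta_\sigma,1)$ for one window. Their multiplicities are binomial with the common mean $\tau R/4$, and concentrate in the same way. The root forms the weighted average and floods it to all agents, who project it onto the unit ball.

With high probability, this average combines at least $N/2$ independent unbiased vectors of variance $O(1/(kt_0))$, with weights within a factor $(1+1/k)^{k+1}\le4$ of one another. Otherwise the error is at most $2$. The expected error is therefore $O(1/\sqrt{Nkt_0})$ at a time $t=\Theta(kt_0)$. Lemma 5.1 and (2) complete the proof. ∎
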